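# The Limit of Efficient Signal Inclusion Under Order-Statistic Dependence Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening list is efficient if it misses at most a proportion $\epsilon$ of the $s$ signals among $m$ variables and ends no later than the last signal. Jeng, Zhang and Tzeng showed that their AdSMR procedure meets the first requirement when $\bar l\log\bar l\ll\min(s^2,\sqrt{ms})$, where $\bar l$ bounds the number of noise variables ahead of the last signal. We determine how far this condition can be relaxed under their two dependence assumptions. Given the signals, noise $p$-values are uniform, and each noise order statistic has distribution function at most $c_1>1$ times its value under independence. We impose the latter at all ranks, let the bound $\bar l$ hold with high probability, and take $s,\bar l\to\infty$ with $s+\bar l\ll m$.

The term $\sqrt{ms}$ can be removed. The logarithm is necessary for AdSMR and for every efficient step-down rule. A new data-adaptive procedure is efficient when $\bar l(\log\bar l)^{2/3}\ll\epsilon^2s^2$, and no rule is efficient over this class of models under a weaker condition. We obtain the asymptotic minimax risk exactly, including its constant.

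## 1 Introduction

Genomic studies often rank variables by their $p$-values and pass the top of the list to a joint analysis. The cut-off should retain nearly all signals. It should also come no later than $T_2$, the rank of the last signal, since everything after $T_2$ is noise.

Jeng, Zhang and Tzeng (2019), henceforth JZT, measured the first error by the signal missing rate (SMR), the probability of missing more than a proportion $\epsilon$ of the signals. Given a consistent estimate of $s$, their AdSMR procedure has vanishing SMR when
$$1\ll\bar l\log\bar l\ll\min(s^2,\sqrt{ms}). \tag{1.1}$$
Under a further condition it selects at most $(1+\delta)T_2$ variables. Their treatment of dependence is distinctive. Instead of restricting correlations, it compares each noise order statistic with the beta law that it has under independence. The logarithm in (1.1) enters through a union bound, and one might expect a better proof to remove it.

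Related work gives sufficient conditions in other settings. Jeng (2013) introduced step-down rules with beta critical values. Cai and Sun (2017) studied optimal screening under independence. Jeng and Chen (2019) and Jeng et al. (2024) control the false negative proportion in linear regression and under Gaussian covariance dependence. Meinshausen and Rice (2006) and Jeng (2023) provide estimators of $s$. We know of no lower bound, and no improvement of (1.1), under the order-statistic condition of JZT.

In this paper, we answer both questions for the class of models defined in Section 2.1. We first show that the threshold for AdSMR is exactly $\epsilon^2s^2=\bar l\log\bar l$. The same threshold binds every rule that reads the list from the top and must stop by $T_2$.

Next, we consider arbitrary rules. Define the risk as the worst-case SMR plus the worst-case probability of passing $T_2$. Our main result is that the smallest attainable risk equals
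$$\min\left\{1,\ \frac{3M(c_1)\,\bar l^{3/2}\log\bar l}{(\epsilon s)^3}\right\}+o(1),$$
where $M(c_1)$ is the mean of the upper $1/c_1$ fraction of the standard normal distribution. Thus $\log\bar l$ can be improved to $(\log\bar l)^{2/3}$ and no further. The lower bound holds even when $s$ is known and the noise is independent of the signals. The procedure that approaches it knows none of $s$, $\bar l$ and $c_1$.

Section 2 presents the model, the lower bounds and the new procedure. Section 3 discusses the scope of the results. Proofs are given in the Appendix.

## 2 Limits of Signal Inclusion Under Dependence

### 2.1 Model and risk

There are $s$ signals and $n=m-s$ noise variables. The noise $p$-values $P^0_j$ are uniform on $[0,1]$. The signal $p$-values, collectively denoted by $\mathcal S$, have a common unknown distribution function $G$ with $G(t)>t$ on $(0,1)$. Let $L=T_2-s$ be the number of noise variables ahead of the last signal, and let $F_r$ be the distribution function of $Beta(r,n-r+1)$.

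Fix $c_1>1$. Let $\mathcal M_m$ be the class of joint distributions such that, for all $u\in[0,1]$,
$$P(P^0_j\le u\mid\mathcal S)\le u,\qquad j=1,\ldots,n, \tag{2.1}$$
$$P(P^0_{(r)}\le u\mid\mathcal S)\le c_1F_r(u),\qquad r=1,\ldots,n, \tag{2.2}$$
$$P(L>\bar l)\le 1/\bar l. \tag{2.3}$$
Condition (2.1) comes from Lehmann and Romano (2005). JZT use (2.1) for their conservative procedure and (2.2) for AdSMR.

We impose both conditions and make two changes. First, JZT require (2.2) only for $r\le\bar l$. Requiring it at all ranks strengthens our lower bounds and allows $s$ to be estimated without a block structure. Second, JZT bound $L$ almost surely. We use (2.3) because an almost sure bound would exclude independent continuous $p$-values.

Throughout, $m\to\infty$ with
$$s\to\infty,\qquad\bar l\to\infty,\qquad s+\bar l\ll m.$$
The proportion $\epsilon>0$ may depend on $m$, provided $\limsup\epsilon<1$.

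A rule is a possibly randomized function $k$ of the data, and it selects the top $k$ variables. It misses $FN(k)$ signals, and $SMR^\epsilon(k)=P(FN(k)>\epsilon s)$. Define
$$\mathcal R_m(k)=\sup_{\mathcal M_m}SMR^\epsilon(k)+\sup_{\mathcal M_m}P(k>T_2).$$
Upper bounds are stated along an arbitrary sequence of models in $\mathcal M_m$. In lower bounds, the rule may use $s$, $\bar l$, $c_1$ and $\epsilon$.

### 2.2 AdSMR and step-down rules

Given an integer estimate $\hat s$, AdSMR has the cut-off
$$k^*=\hat s+\min\{j\ge1:p_{(\hat s+j)}\le b_j\}\,1\{\hat s>t_1\}.$$
Here $b_j$ is the median of $Beta(j,m-\hat s-j+1)$, and $t_1$ counts the $p$-values below $\alpha_m/m$, where $\alpha_m\to0$. If $\hat s>t_1$ and no $j$ qualifies, then $k^*=m$.

Call a rule *step-down* if, for every $i$, the event $\{k\le i\}$ is determined by $p_{(1)},\ldots,p_{(i+1)}$ and external randomization. This covers AdSMR with $\hat s=s$ and its variants with any other critical sequence.

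**Theorem 2.1.** *Fix $\delta\in(0,1)$.*

*(i) Suppose $\epsilon^2s^2\ge(1+\delta)\bar l\log\bar l$. If $\hat s-s=o_P(\epsilon s)$, then $SMR^\epsilon(k^*)\to0$. This conclusion needs only (2.3) and the cases $r\le\bar l$ of (2.2). Moreover, some step-down rule using $s$ has $\mathcal R_m(k)\to0$.*

*(ii) Suppose $\epsilon^2s^2\le(1-\delta)\bar l\log\bar l$. There are models in $\mathcal M_m$ under which $SMR^\epsilon(k^*)\to1$ whenever $P(\hat s\le s)\to1$, and in particular for $\hat s=s$. Moreover, every step-down rule has $\mathcal R_m(k)\ge1-o(1)$.*

The models in (ii) place a cluster of noise variables at a random position. Each fixed order statistic is rarely affected, so (2.2) holds. A step-down rule that reaches the cluster cannot tell it from the last signals.

### 2.3 A lower bound for all rules

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Define
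$$M(c)=c\,\phi\big(\bar\Phi^{-1}(1/c)\big),\qquad \gamma_m=\frac{3M(c_1)\,\bar l^{3/2}\log\bar l}{(\epsilon s)^3}.$$

**Theorem 2.2.** *Fix $\nu\in[1/2,1)$. Every sequence of rules satisfies*
$$\sup_{\mathcal M_m}P(k>T_2+\bar l^{\,\nu})\ \ge\ \min\{1,\,2(1-\nu)\gamma_m\}\Big(1-\sup_{\mathcal M_m}SMR^\epsilon(k)\Big)-o(1).$$
*Both suprema may be restricted to models in which the noise is independent of the signals.*

Tolerating $\bar l^{\,0.99}$ unnecessary variables therefore changes only the constant in this bound.

The exponent has an informal explanation. We construct data with two clusters of size about $\epsilon s$, a distance $w$ apart in rank, where $\log w$ is uniform on a range of length about $\frac12\log\bar l$. Either cluster may be the signals.

If the first cluster is noise, it creates an excess in the noise count. Condition (2.2) lets an excess of $\sqrt{2\bar lu}$ persist over a fraction $e^{-u}$ of the gap. If instead the second cluster is noise, the same data show a deficit of $(\epsilon s-\sqrt{2\bar lu})_+$ at that point. The mean deficit at a fixed position is about
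$$\frac{2}{\log\bar l}\int_0^\infty\big(\epsilon s-\sqrt{2\bar lu}\big)_+\,du=\frac{(\epsilon s)^3}{3\bar l\log\bar l}.$$
Uniform marginals require a compensating mean excess, and (2.2) allows at most about $M(c_1)\sqrt{\bar l}$. The ratio of this allowance to the deficit is $\gamma_m$.

### 2.4 The look-ahead SMR procedure

A noise cluster is typically followed by a shortage of $p$-values, and a rule that looks ahead can use this. For $x\in[0,m]$, let $R(x)=\#\{j:mp_j\le x\}$ and
$$Y(x)=\hat s+(m-\hat s)x/m-R(x).$$
As in Jeng et al. (2024), $Y(x)$ estimates the number of signals beyond $x$. Fix $\eta\in(0,1/10]$, put $\hat q=\epsilon\hat s$, and define
$$D(x)=\min\Big\{\hat q,\ \big((1-3\eta)\hat q-Y(x)\big)_+\Big\},$$
$$I(y)=\int_0^y\exp\left\{\frac{(1-\eta)D(x)^2}{2(y+\hat q)}\right\}\frac{dx}{y-x+\hat q}.$$
A large $I(y)$ is evidence that the list could have been cut before $y$. Averaging exponentiated statistics follows the method of mixtures (Robbins, 1970). The weight used here treats all scales of the distance $y-x$ above $\hat q$ about equally.

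**Algorithm 1: Look-ahead SMR (LaSMR)**

1. Compute $\hat s$. If $\hat q\le1$, select nothing.
2. Let $b$ be the smallest point of $\{\min((1+\eta)^i,m):i=0,1,\ldots\}$ with $Y(b)\le\hat q/2$.
3. Let $\hat y=\sup\{y\in[0,b]:I(y)\le(\log\hat q)^2\}$.
4. Select the top $\hat k=(R(\hat y)-\lceil\eta\hat q\rceil)_+$ variables.

**Theorem 2.3.** *Consider models in $\mathcal M_m$ with $\gamma_m=O(1)$, and suppose $\hat s-s=o_P(\epsilon s)$. Then $SMR^\epsilon(\hat k)\to0$ and*
$$P(\hat k>T_2)\le\frac{(1+\eta)^3}{(1-\eta)(1-5\eta)^3}\,\gamma_m+o(1).$$

For Step 1 we use a dyadic version of the estimator of Meinshausen and Rice (2006):
$$\hat s=\max_{i\ge0:\ 2^i\le m/2}\ \frac{R(2^i)-2^i-4\sqrt{2^i\log(i+2)}}{1-2^i/m}. \tag{2.4}$$
It requires no simulation of the joint null distribution.

**Proposition 2.4.** *For models in $\mathcal M_m$, the estimator (2.4) has $\hat s-s=O_P(\sqrt{\bar l\log\log\bar l})$.*

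This error is $o_P(\epsilon s)$ whenever $\gamma_m=O(1)$. We can now state the main result.

**Theorem 2.5.** *In the setting of Section 2.1,*
$$\inf_k\mathcal R_m(k)=\min\{1,\gamma_m\}+o(1).$$
*In particular, the risk can tend to zero if and only if $\bar l(\log\bar l)^{2/3}\ll\epsilon^2s^2$. In that case, LaSMR with (2.4) has vanishing risk.*

The lower bound is Theorem 2.2 with $\nu=1/2$. The upper bound follows from Theorem 2.3 and Proposition 2.4 by letting $\eta\downarrow0$, and by using $k=0$ when $\gamma_m\ge1$.

### 2.5 A fixed proportion of extra variables

JZT's bound on false positives allows $(1+\delta)T_2$ variables for a constant $\delta$. For this weaker requirement, and given an accurate $\hat s$, Step 2 alone is rate optimal.

**Proposition 2.6.** *Fix $\delta\in(0,1]$.*

*(i) For models in $\mathcal M_m$, suppose $\bar l\ll\epsilon^2s^2$, $\hat s-s=o_P(\epsilon s)$ and $\eta\le\delta/2$. Then $k=R(b)$ has $SMR^\epsilon(k)\to0$ and $P(k>(1+\delta)T_2)\to0$.*

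*(ii) Suppose $\max(s,\epsilon^2s^2)\ll\bar l$. Then every rule has*
$$\sup_{\mathcal M_m}SMR^\epsilon(k)+\sup_{\mathcal M_m}P(k>(1+\delta)T_2)\ge1-o(1).$$

## 3 Conclusion and Further Discussion

Table 1 summarizes how far (1.1) can be improved over $\mathcal M_m$.

**Table 1.** Critical size of $\epsilon^2s^2$ when $s$ is known. The second row also holds when $s$ is unknown. The lower bound in the third row assumes $s\ll\bar l$.

| Rules | Requirement besides vanishing SMR | Critical size |
|---|---|---|
| Step-down | $k\le T_2$ | $\bar l\log\bar l$ |
| All | $k\le T_2$ | $\bar l(\log\bar l)^{2/3}$ |
| All | $k\le(1+\delta)T_2$ | $\bar l$ |

A rule whose false negative proportion converges to a target in $(0,1)$ stops before $T_2$ with probability tending to one. Theorem 2.2 therefore also limits the tuning of that proportion over $\mathcal M_m$.

The results are asymptotic and concern the worst case. The least favorable laws have tied $p$-values and are not designed to resemble linkage disequilibrium. They do not give lower bounds for Gaussian or block-dependent submodels. We have also excluded $c_1=1$, at which $M(c_1)$ vanishes and our constructions do not apply.

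## Appendix

We write $q=\epsilon s$. "With high probability" means with probability tending to one.

### A.1 Bounds for the noise count

In A.1–A.4, the position of a $p$-value $p$ is $mp$. Let $N(x)$ count the noise variables at positions up to $x$, and put $Z(x)=N(x)-nx/m$. Let $A(x)$ count the signals beyond $x$, and let $x_*$ be the position of the last signal. Then
$$Y(x)=A(x)-Z(x)+(\hat s-s)(1-x/m). \tag{A.1}$$
Both sides of (2.1) have mean $u$, so the noise $p$-values are uniform given $\mathcal S$. Hence, almost surely, no noise variable ties with a signal, and $L=N(x_*)$.

**Lemma A.1.**

*(a) For $\mathcal S$-measurable $x$ and $z>0$, we have $E(|Z(x)|\mid\mathcal S)\le c_1\sqrt x$ and*
$$P(Z(x)\ge z\mid\mathcal S)\le c_1\min\Big\{\frac{x}{z^2},\ \exp\Big(-\frac{z^2}{2(x+z/3)}\Big)\Big\}.$$

*(b) If $v\to\infty$ and $z\gg\sqrt v$, then uniformly in $x\le v$,*
$$E\big((-Z(x)-z)_+\mid\mathcal S\big)\le(M(c_1)+o(1))\sqrt v.$$

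*(c) For each fixed $\eta>0$, $x_*<(1+\eta)\bar l$ with high probability.*

*Proof.* Let $B$ be a centered $Binomial(n,x/m)$ variable. Its variance is $\tau^2\le x$. By (2.2), $P(Z(x)\ge t\mid\mathcal S)\le c_1P(B\ge t)$ for all real $t$. The tail bounds follow from the inequalities of Chebyshev and Bernstein. Since $Z(x)$ has conditional mean zero,
$$E(|Z(x)|\mid\mathcal S)\le2c_1EB_+\le c_1\tau.$$

For (b), let $\zeta=\bar\Phi^{-1}(1/c_1)$. Eventually $\zeta\tau\ge-z$. Using the zero mean again,
$$E\big((-Z(x)-z)_+\mid\mathcal S\big)=E\big(\max(Z(x),-z)\mid\mathcal S\big)\le\zeta\tau+c_1E(B-\zeta\tau)_+.$$
This is the variational bound for expected shortfall (Rockafellar and Uryasev, 2000). If $\tau\le v^{1/4}$, the right side is $O(v^{1/4})$. Otherwise, the central limit theorem and uniform integrability show that it equals
$$\tau\{\zeta+c_1(\phi(\zeta)-\zeta/c_1)+o(1)\}=(M(c_1)+o(1))\tau.$$

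For (c), part (a) and $n/m\to1$ give $N((1+\eta)\bar l)>\bar l\ge L$ with high probability. ∎

### A.2 Proof of Theorem 2.1(i)

Since $(1+\delta)^{-1/2}+\delta/4<1$, we can fix $\eta>0$ such that
$$z:=(1+\eta)\sqrt{\bar l\log\bar l}\le(1-\delta/4)q.$$
Let $h=\lceil\sqrt{\bar l}\rceil$. For each $r\le\bar l$, (2.2) and Bernstein's inequality give
$$P(nP^0_{(r)}\le r-z+h)\le\bar l^{-(1+\eta)^2/2+o(1)}.$$
Take a union bound over the multiples of $h$, and use monotonicity between them. With high probability,
$$nP^0_{(r)}>r-z\quad\text{for all }r\le\bar l. \tag{A.2}$$

A binomial distribution with an integer mean has that mean as its median (Kaas and Buhrman, 1980). Consequently,
$$\frac{j-1}{m-\hat s}\le b_j\le\frac{j}{m-\hat s}. \tag{A.3}$$

With probability at least $1-\alpha_m$, the top $t_1$ variables are all signals. On that event, $\hat s\le t_1$ implies $FN(k^*)=s-\hat s=o_P(q)$.

Now suppose $\hat s>t_1$ and $FN(k^*)>q$. Write $k^*=\hat s+j$. The list contains $r=k^*-s+FN(k^*)\le L$ noise variables. By (A.3),
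$$nP^0_{(r)}\le nb_j\le j+|\hat s-s|<r-q+2|\hat s-s|.$$
By (2.3) and (A.2), this has probability $o(1)$.

For the last assertion, take $\hat s=s$, let $x$ be the first point with $Y(x)\le\delta q/4$, and set $k=R(x)$. This is a step-down rule. Lemma A.1 gives $Y(x_*)=-Z(x_*)=o_P(q)$, so $x\le x_*$ with high probability. Then $N(x)\le L$, and (A.2) gives $Z(x)<z$ with high probability. Hence $FN(k)=Y(x)+Z(x)\le q$. ∎

### A.3 Proof of Theorem 2.3

The assumption $\gamma_m=O(1)$ gives $q\gg\sqrt{\bar l}$. Considering the cases $\bar l\ge q$ and $\bar l<q$ separately, it also gives
$$q^2/(\bar l+q)\ge c(\log q)^{2/3} \tag{A.4}$$
for some $c>0$. Put $v=(1+\eta)^2\bar l$. We work on the high-probability event that $x_*<(1+\eta)\bar l$ and $|\hat s-s|$ is below a deterministic $o(q)$ sequence. On it, $\hat q=(1+o(1))q$.

**The coarse cut-off.** The grid of Step 2 has a point $g\in[(1+\eta)\bar l,v]$. There $A(g)=0$ and $Z(g)=o_P(q)$, so $b\le v$ with high probability.

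Define the $\mathcal S$-measurable point
$$y_0=\min\{x\ge0:A(x)\le(1-2\eta)q\}\le x_*.$$
If $b<y_0$, then (A.1) gives $Z(b)\ge q/4$. By Lemma A.1(a) and a geometric sum, the probability that $Z\ge q/4$ at some grid point up to $v$ is $O(v/q^2)$. Thus, with high probability,
$$y_0\le b\le v. \tag{A.5}$$

**The missing rate.** For $x<y_0$, (A.1) gives $D(x)\le\tilde D(x):=\min(Z(x)_+,2q)$. Put $v_0=y_0+2q/3$. By Lemma A.1(a),
$$P(\tilde D(x)\ge z\mid\mathcal S)\le c_1e^{-z^2/(2v_0)}\quad\text{for all }z>0.$$
Integrating this tail bound gives
$$E\big(\exp\{(1-\eta)\tilde D(x)^2/(2v_0)\}\mid\mathcal S\big)\le c_1/\eta.$$
Since $\hat q\ge2q/3$, $I(y_0)$ is bounded by a variable with conditional mean at most
$$(c_1/\eta)\log\{1+3y_0/(2q)\}=O(\log q).$$
Markov's inequality and (A.5) now give $\hat y\ge y_0$ with high probability. Then
$$FN(\hat k)\le(1-2\eta)q+\lceil\eta\hat q\rceil\le q.$$

**Passing the last signal.** By Lemma A.1(a), with high probability,
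$$N(x_*+\eta q/2)-N(x_*)\le\eta q/2+o_P(q)\le\eta\hat q.$$
Outside an event of probability $o(1)$, the event $\hat k>T_2$ therefore implies that some $y\le v$ has
$$w:=y-x_*>\eta q/2\qquad\text{and}\qquad I(y)\le(\log\hat q)^2. \tag{A.6}$$
We show that (A.6) forces a large integrated deficit in the noise count. Define
$$\sigma^2=\frac{v+2q}{1-\eta},\qquad q_1=(1-5\eta)q,\qquad U=\frac{q_1^2}{2\sigma^2},\qquad K=\frac5\eta(\log2q)^2.$$
By (A.4), $1+\log K=o(U)$.

For $x\in(x_*,y)$ we have $y-x+\hat q\le5w/\eta$. Substituting $x_u=x_*+we^{-u}$ in (A.6) gives
$$\int_0^\infty\exp\{D(x_u)^2/(2\sigma^2)-u\}\,du\le K.$$
Hence, except on a set of $u$ of Lebesgue measure at most one,
$$D(x_u)\le\sigma\sqrt{2(u+\log K)}.$$
If also $u\le U-\log K$, the right side is at most $q_1<\hat q$, so the upper truncation in $D$ is inactive. Since $A(x_u)=0$, (A.1) then yields
$$-Z(x_u)-\eta q\ge q_1-\sigma\sqrt{2(u+\log K)}. \tag{A.7}$$

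Put $w_0=(\eta q/2)e^{-U}$ and
$$V=\int_{x_*+w_0}^{v}\frac{(-Z(x)-\eta q)_+}{x-x_*}\,dx,$$
with $V=0$ if the range is empty. This variable does not depend on $y$. We have $\int_0^U(q_1-\sigma\sqrt{2u})\,du=q_1U/3$. Integrating (A.7) thus shows that (A.6) implies
$$V\ge q_1U/3-q_1(1+\log K)=(1-o(1))\,q_1U/3.$$

On the other hand, $\log(v/w_0)\le U+\frac12\log\bar l$ eventually. Lemma A.1(b) gives
$$EV\le(M(c_1)+o(1))\sqrt v\,\big(U+\tfrac12\log\bar l\big).$$
By Markov's inequality,
$$P(\hat k>T_2)\le(3M(c_1)+o(1))\left(\frac{\sqrt v}{q_1}+\frac{\sqrt v\,(v+2q)\log\bar l}{(1-\eta)q_1^3}\right)+o(1).$$
Both $\sqrt v/q$ and $\sqrt v\log\bar l/q^2$ tend to zero. Substituting $v$ and $q_1$ gives the stated bound. ∎

### A.4 Proofs of Propositions 2.4 and 2.6(i)

Let $\beta_i=4\sqrt{2^i\log(i+2)}$. The $i$th term in (2.4) equals
$$s+\frac{Z(2^i)-\beta_i-A(2^i)}{1-2^i/m}.$$
Since $\beta_i\le4\cdot2^i$, Lemma A.1(a) gives
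$$P(\hat s>s+2z)\le c_1\sum_{i\ge0}\min\{(i+2)^{-3},\,2^i/z^2\}.$$
The right side does not depend on $m$ and tends to zero as $z\to\infty$. For the other direction, take $2^i\in[2\bar l,4\bar l)$. Then $A(2^i)=0$ with high probability, $Z(2^i)=O_P(\sqrt{\bar l})$, and $\beta_i=O(\sqrt{\bar l\log\log\bar l})$. This proves Proposition 2.4.

For Proposition 2.6(i), the proof of (A.5) used only $q\gg\sqrt{\bar l}$ and $\hat s-s=o_P(q)$. Thus $FN(R(b))\le q$ with high probability. Let $g$ be the first grid point at or after $x_*$. It is $\mathcal S$-measurable, and $g\le1+(1+\eta)x_*$. We have $Y(g)=o_P(q)$, so $b\le g$ with high probability. Finally,
$$R(g)-T_2=N(g)-N(x_*)\le\eta N(x_*)+O_P(\sqrt{\bar l}).$$
Because $\sqrt{\bar l}\ll s$, this is at most $2\eta T_2$ with high probability. ∎

### A.5 Constructing models

From here on, the position of a $p$-value $p$ is $np$, and the counts $N$ and $R$ refer to this scale. Put
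$$\lambda=\bar l-\bar l^{2/3},\qquad W=\lambda/\log\lambda,\qquad J=[\lambda-2W,\lambda-W],\qquad d=\lfloor q\rfloor+1.$$
Let $B_x\sim Binomial(n,x/n)$.

We use two standard facts. First, the counting function of $n$ independent uniform points on $[0,n]$ differs from $x$ by $O_P(\sqrt\lambda)$, uniformly on $[0,\lambda]$. Second, Stirling's formula gives
$$P(B_x\ge x+z)=\exp\{-(1+o(1))z^2/(2\lambda)\} \tag{A.8}$$
along all sequences with $x\in[\lambda-3W,\lambda]$ and $\sqrt\lambda\ll z\le\sqrt\lambda\log\lambda$.

Placing noise clusters at random positions is a device familiar from sharpness proofs under arbitrary dependence (Hommel, 1983; Lehmann and Romano, 2005). Here it must respect (2.2). The next lemma restores exactly uniform marginals afterwards.

**Lemma A.2.** *Suppose the counting function $N$ of $n$ random points in $[0,n]$ satisfies:*

*(i) $P(N(x)\ge r)\le c_1P(B_x\ge r)$ for all $x$ and $r$;*

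*(ii) $EN(x)\ge x$ for all $x$;*

*(iii) the mean measure of the points has a density at most $1/(1-\omega)$, where $\omega\in(0,1)$.*

*Then, for large $m$ and any $y\in[1,\lambda]$, some model in $\mathcal M_m$ has the following properties. There are $d$ signals at position $y$, and the other signal $p$-values are independent and uniform on $(0,m^{-2})$. The noise is independent of the signals, and with probability $1-\omega$ it is drawn from the given law.*

*Proof.* Define $F(t)=\{t-(1-\omega)EN(nt)/n\}/\omega$. By (iii), $F$ is a continuous distribution function on $[0,1]$. By (ii), $F(t)\le t$.

With probability $\omega$, draw the noise $p$-values independently from $F$. Otherwise use the given points. Order the noise at random. Each noise $p$-value is then exactly uniform. Condition (2.2) follows from (i) and $F(t)\le t$.

Ordering the signals at random gives them a common $G$. We have $G(t)>t$ because $\liminf(1-d/s)>0$ and $\lambda/n\to0$. Finally, $P(L>\bar l)\le c_1P(B_\lambda>\bar l)\le1/\bar l$ for large $m$, by Bernstein's inequality. ∎

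We bound suprema over models from below by averages. In each average, the set of signal indices is uniformly random. The data are then a uniformly random ordering of the multiset of $p$-values, so it suffices to couple these multisets.

### A.6 Proof of Theorem 2.1(ii)

Let $a=\sqrt\lambda(\log\lambda)^{1/3}$ and $\rho=\sqrt{\lambda\log\lambda}$. Start with $n$ independent uniform points, with counting function $N_0$. Let $\mathcal G$ be the high-probability event that $|N_0(x)-x|\le a$ on $[0,\lambda]$. Independently, draw $X$ uniformly from $J$.

Let $d'$ be either $d$ or $d+\lceil a\rceil+1$. On $\mathcal G$, move the first $d'$ points after $X+\rho$ to $X$. These points lie before $X+3\rho$. Call the new counting function $N$.

At a fixed $x$, the count changes with probability at most $3\rho/W=\lambda^{-1/2+o(1)}$. A change requires $x\in[\lambda-3W,\lambda]$ and leaves $N(x)\le x+a+d'$. For such $x$ and $r\le x+a+d'$, (A.8) gives
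$$P(B_x\ge r)\ge\lambda^{-(1-\delta)/2-o(1)}.$$
Hence $P(N(x)\ge r)\le(1+o(1))P(B_x\ge r)$, uniformly in $x$ and $r$. Also $N\ge N_0$, and the mean density is at most $1+d'/W$. Lemma A.2 applies with $\omega\to0$. Take $y=\lambda$, so that any cut-off $k\le R(X)$ misses at least $d>q$ signals.

For AdSMR, take $d'=d+\lceil a\rceil+1$. With high probability, $R(X)\ge s+X+1$ and $\hat s\le s$. For $j=R(X)-\hat s$, (A.3) then gives
$$b_j\ge\frac{X+s-\hat s}{n+s-\hat s}\ge\frac Xn\ge p_{(\hat s+j)}.$$
Thus $k^*\le R(X)$, whether or not $\hat s>t_1$.

For a step-down rule, take $d'=d$. Compare this model with one that has the unmodified noise and $d$ signals at $X$. For each value of $X$, the second model belongs to $\mathcal M_m$ and has $T_2=R(X)$. With high probability, the two data sets agree on $[0,X+\rho]$, and this interval contains at least $R(X)+1$ points. The event $\{k\le R(X)\}$ is then the same in both. It is a missing error in the first model, and its complement is $\{k>T_2\}$ in the second. ∎

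### A.7 Proof of Theorem 2.2

Put $Q=\sqrt\lambda(\log\lambda)^{1/3}$. By passing to subsequences, assume $q/Q\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then $\gamma_m\to0$ and there is nothing to prove. Otherwise fix $c\in(1,c_1)$, $\eta\in(0,(1-\nu)/2)$ and
$$0<\gamma<\min\left\{1,\ \frac{6M(c)(1-\nu-2\eta)}{(\kappa+\eta)^3}\right\}. \tag{A.9}$$
Let $a=\eta Q$. Then $d=O(a)$ and $a\gg\sqrt\lambda$.

**The base sample.** Take $n$ independent uniform points, conditioned on having at least $\lambda+\bar\Phi^{-1}(1/c)\sqrt\lambda$ of them in $[0,\lambda]$. Let $N_0$ be the counting function. The conditioning event has probability tending to $1/c$. Every event is therefore at most $c+o(1)$ times as likely as under independence.

By the central limit theorem and uniform integrability,
$$\mu:=EN_0(\lambda)-\lambda=(M(c)+o(1))\sqrt\lambda.$$
The mean density is $1+\mu/\lambda$ on $[0,\lambda]$ and $1-\mu/(n-\lambda)$ afterwards. Hence $EN_0(x)\ge x$ everywhere, and
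$$EN_0(x)-x=(M(c)+o(1))\sqrt\lambda\quad\text{uniformly on }[\lambda-3W,\lambda]. \tag{A.10}$$

Let $\mathcal G$ be the event that $|N_0(x)-x|\le a/4$ on $[0,\lambda]$ and every subinterval of $[0,\lambda]$ of length $\lambda^{\eta/2}$ contains a point. It has high probability under independence, and hence also for the base sample.

**The common data.** Independently of the base sample, let $\log w$ be uniform on $[(\nu+\eta)\log\lambda,(1-\eta)\log\lambda]$. This interval has length $\Lambda=(1-\nu-2\eta)\log\lambda$. Consider positions $X_1$ and $X_2=X_1+w$, one of which will be fixed in $J$. Both then lie in $[\lambda-3W,\lambda]$. For $i=0,\ldots,d$, define
$$u_i=\frac{(i+a)^2}{2\lambda},\qquad\xi_i=X_1+we^{-u_i}.$$
The cells $(\xi_i,\xi_{i-1}]$, $1\le i\le d$, are disjoint and lie between $X_1$ and $X_2$. Since $u_d=O((\log\lambda)^{2/3})$, each has length at least $we^{-u_d}a/\lambda\ge\lambda^{\eta/2}$ for large $m$.

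On $\mathcal G$, mark the first base point in each cell. Form the data set $\mathcal D$ by deleting the $d$ marked points and adding $d$ points at $X_1$, $d$ points at $X_2$, and $s-d$ independent uniform $p$-values on $(0,m^{-2})$. We give two explanations of $\mathcal D$. All estimates below are uniform in the position fixed in $J$.

**Late signals.** Fix $X_2\in J$ and place $d$ signals there. On $\mathcal G$, move the marked points to $X_1$. The noise count becomes $N=N_0+e$, where $e\ge0$ vanishes outside $[X_1,X_2)$.

For $1\le i\le d$, the event $e(x)\ge i$ requires $X_1\le x<\xi_{i-1}$. Equivalently,
$$X_2-x\le w<\frac{X_2-x}{1-e^{-u_{i-1}}}.$$
For large $m$, this has probability at most
$$-\Lambda^{-1}\log(1-e^{-u_{i-1}})\le e^{-u_{i-1}}.$$

The event $N_0(x)<r\le N(x)$ requires $\mathcal G$ and $e(x)\ge i$, where $i=\max\{1,\lceil r-x-a/4\rceil\}$. It is empty unless $i\le d$ and $x\in[\lambda-3W,\lambda]$. In that case $r\le x+i+a/4$, and (A.8) gives
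$$\frac{P(N_0(x)<r\le N(x))}{P(B_x\ge r)}\le\exp\left\{-\frac{(i-1+a)^2-(1+o(1))(i+a/4)^2}{2\lambda}\right\}.$$
The right side tends to zero uniformly, because $i=O(a)$ and $a^2/\lambda\to\infty$. Thus condition (i) of Lemma A.2 holds with constant $c+o(1)<c_1$.

Condition (ii) holds because $N\ge N_0$. The mean density is at most
$$1+\mu/\lambda+d/(\Lambda\lambda^{\nu+\eta})=1+o(1). \tag{A.11}$$
Lemma A.2 therefore gives a model with $\omega\to0$. It produces $\mathcal D$ with probability $1-o(1)$.

**Early signals.** Fix $X_1\in J$ and place $d$ signals there. Toss an independent coin with success probability $\gamma$. If it succeeds and $\mathcal G$ holds, move the marked points to $X_2$. Now $N\le N_0$, so condition (i) holds. The bound (A.11) is unchanged.

It remains to check (ii). The $i$th move lowers the count at $x$ only if $\xi_i\le x<X_2$, that is, only if
$$x-X_1<w\le(x-X_1)e^{u_i}.$$
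This has probability at most $u_i/\Lambda$. Therefore
$$EN_0(x)-EN(x)\le\frac\gamma\Lambda\sum_{i=1}^du_i\le\frac{\gamma(d+a+1)^3}{6\lambda\Lambda}=\left(\frac{\gamma(\kappa+\eta)^3}{6(1-\nu-2\eta)}+o(1)\right)\sqrt\lambda.$$
By (A.9), this is smaller than the surplus in (A.10). Outside $[\lambda-3W,\lambda]$ the count is unchanged. So (ii) holds, and Lemma A.2 gives a model that produces $\mathcal D$ with probability $\gamma-o(1)$.

**Comparison.** Average the early models over $X_1$ uniform on $J$, and the late models over $X_2$ uniform on $J$. The two laws of $(X_1,w)$ differ in total variation by at most $\lambda^{1-\eta}/W\to0$.

Let $\pi_m$ be the probability, given $\mathcal G$ and under the first of these laws, that the rule applied to $\mathcal D$ selects at least one point at $X_2$. If it selects none, it misses $d>q$ signals in the late model. Hence
$$\sup SMR^\epsilon(k)\ge1-\pi_m-o(1).$$
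If it selects one, it also selects every point strictly between $X_1$ and $X_2$. There are at least $w-a/2-d>\bar l^{\,\nu}$ such points, and in the early model all of them follow the last signal. Hence
$$\sup P(k>T_2+\bar l^{\,\nu})\ge\gamma\pi_m-o(1)\ge\gamma\big(1-\sup SMR^\epsilon(k)\big)-o(1).$$
As $c\uparrow c_1$ and $\eta\downarrow0$, the upper limit in (A.9) tends to $\lim\min\{1,2(1-\nu)\gamma_m\}$. This includes the case $\kappa=0$. ∎

### A.8 Proof of Proposition 2.6(ii)

Use independent uniform noise. Independently, place $d$ signals uniformly on $[y,2y]$, and draw the other signal $p$-values uniformly from $(0,m^{-2})$. For $y\in\{\lambda/16,\lambda/2\}$ these models belong to $\mathcal M_m$, as in Lemma A.2.

We apply the usual second-moment argument. Consider the $n$ noise points and the $d$ signals in $[y,2y]$, in random order. Their likelihood ratio against $n+d$ independent uniform points has second moment $E(n/y)^H$. Here $H$ is the overlap of two independent uniform $d$-subsets of $\{1,\ldots,n+d\}$. A convex function of a hypergeometric variable has expectation at most that under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Therefore
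$$E(n/y)^H\le(1+d/y)^d\to1.$$
The two data laws thus have total variation distance $o(1)$.

When $y=\lambda/16$, we have $(1+\delta)T_2<\lambda/3$ with high probability. When $y=\lambda/2$, a list with $k\le\lambda/3$ misses at least $d$ signals with high probability. Considering the event $\{k>\lambda/3\}$ under both laws completes the proof. ∎

## References

Cai, T. T. and W. Sun (2017). Optimal screening and discovery of sparse signals with applications to multistage high-throughput studies. *Journal of the Royal Statistical Society, Series B* 79, 197–223.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal* 25, 423–430.

Jeng, X. J. (2013). Identification of signal, noise, and indistinguishable subsets in high-dimensional data analysis. arXiv:1305.0220.

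Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. *Electronic Journal of Statistics* 17. arXiv:2102.09053.

Jeng, X. J. and X. Chen (2019). Variable selection via adaptive false negative control in linear regression. *Electronic Journal of Statistics* 13.

Jeng, X. J., Y. Hu, Q. Sun, and Y. Li (2024). Weak signal inclusion under dependence and applications in genome-wide association study. *The Annals of Applied Statistics* 18. arXiv:2212.13574.

Jeng, X. J., T. Zhang, and J.-Y. Tzeng (2019). Efficient signal inclusion with genomic applications. *Journal of the American Statistical Association* 114. arXiv:1805.10570.

Kaas, R. and J. M. Buhrman (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Lehmann, E. L. and J. P. Romano (2005). Generalizations of the familywise error rate. *The Annals of Statistics* 33, 1138–1154.

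Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *The Annals of Statistics* 34, 373–393.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics* 41, 1397–1409.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.
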